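\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bC}{\mathbf{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}
\title{Incompressibility of classical distributions\\ from the Pythagorean identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{blind} compression, Alice receives samples from distributions whose labels are hidden from her, and Bob must output samples that have nearly the same correlation with those labels. Anshu, Leung and Touchette showed that the equiprobable ensemble of the uniform and the staircase distribution on $d$ symbols is incompressible. Its Holevo information is at most $1$, yet at a per-copy error of roughly $1/d^4$ it requires $(\log d)-7$ bits per copy, even with free entanglement.

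We give a short, elementary proof of their theorem. By the Pythagorean identity, a protocol with per-copy trace-distance error $\eps$ must reproduce the posterior probability of the label with mean squared error at most $\eps$. Jensen's inequality and a geometric series then give a rate of at least $\min\{\log d,\frac12\log\frac1\eps\}-6$ bits for this ensemble, at every block length. In particular, the bound $(\log d)-7$ holds for all $\eps\le 4/d^2$. For this ensemble and per-copy error, a simple protocol matches our bound to within $8$ bits.
\end{abstract}

\section{Introduction}

\subsection{Blind compression and earlier results}

An ensemble $\{p(x),\rho^x_C\}$ of quantum states is described by the state
\begin{equation}\label{eq:source}
\rho_{XC}=\sum_x p(x)\ketbra{x}_X\otimes\rho^x_C .
\end{equation}
A Referee prepares $n$ copies of it, keeps the labels, and hands the remaining registers to Alice. She sends a message to Bob, who tries to restore the state he should share with the Referee. The cost depends on several choices.
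\begin{itemize}
\item The task is \emph{visible} if Alice is told the labels, and \emph{blind} otherwise.
\item Alice and Bob may be unassisted, or may share randomness or entanglement.
\item The error may be \emph{global}, measured on the whole block, or \emph{local}, measured on each copy separately.
\end{itemize}

For pure states, Schumacher compression \cite{Schumacher} attains the Holevo information $\mathrm{I}(X:C)_\rho$. For mixed states this quantity is still a lower bound on the unassisted rate at vanishing error \cite{Horodecki,BCFJS}, and the excess of the blind rate over it is known as the \emph{information defect}. Koashi and Imoto \cite{KI} determined the blind rate at vanishing error. Kuroiwa \cite{Kuroiwa} recently proved an exponential strong converse under global error, with and without entanglement. Local error behaves differently, since a small amount of it can reduce the rate substantially \cite{ALT,KL}.

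Anshu, Leung and Touchette \cite[Theorem 1]{ALT} showed that the defect can nevertheless be almost $\log d$ at a local error that does not depend on $n$, for just two classical states of dimension $d$. Their proof first bounds the rate by a conditional mutual information. The Alicki--Fannes--Winter and Fano inequalities reduce the problem to showing that a certain stochastic matrix is close to the identity. That matrix is perturbed to a doubly stochastic one and decomposed by the Birkhoff--von Neumann theorem. The decomposition is then analyzed with the minimax theorem and an estimate on the cycles of a permutation. We are not aware of another proof of their theorem.

\subsection{Main result and techniques}

We prove the following form of the theorem, using none of the tools just listed.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\eta=d(d+1)/2$. Consider the two equiprobable states
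\[
\rho^0_C=\frac{I}{d},\qquad \rho^1_C=\sum_{c=1}^d\frac{d-c+1}{\eta}\ketbra{c}.
\]
For every $n\ge1$ and $\eps\in(0,1)$, an entanglement-assisted blind compression protocol for $n$ copies, with local or global error at most $\eps$, communicates at a rate of
\begin{equation}\label{eq:main}
R\;\ge\;\min\Bigl\{\log d,\ \frac12\log\frac1\eps\Bigr\}-6
\end{equation}
bits per copy. In particular, $R\ge(\log d)-7$ whenever $\eps\le4/d^2$, while $\mathrm{I}(X:C)_\rho\le1$.
\end{theorem}

The last sentence contains Theorem 1 of \cite{ALT}, which is stated for $\eps\approx1/d^4$ and proved there for $\eps=1/(24d^4\log d)$. Sending the whole register costs $\log d$ bits, so in this range of errors the information defect is within $8$ bits of the largest value the dimension allows.

The proof has two steps. The first applies to any two classical states (Section~\ref{sec:general}). Let $\pi(c)$ be the probability that $X=1$ given the symbol $c$, and let $C'$ be Bob's output. The best least-squares estimate of $X$ from the sample $C$ is $\pi(C)$. Since $(X,C')$ is distributed almost like $(X,C)$, the estimate $\pi(C')$ is almost as good. An almost optimal least-squares estimate is close to the optimal one, so $\pi(C')\approx\pi(C)$. This is expensive when the values of $\pi$ are spread out. The second step checks that, in our ensemble, they are spaced at least $2/(9d)$ apart (Section~\ref{sec:ensemble}).

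The ensemble and the task are those of \cite{ALT}, and each of our ingredients has a history.
\begin{itemize}
\item The identity in Lemma~\ref{lem:posterior} is the usual decomposition of the quadratic score of Brier \cite{Brier}. At zero error it gives the familiar fact that a one-step martingale with equal marginals does not move; see \cite{Gilat}.
\item The closest argument we know in the compression literature is due to Song and Zong \cite[Lemma 4]{SZ}, following Wolff et al.\ \cite{Wolff}. These works bound sums of squared commutators by a trace-distance error. In \cite{SZ} the commutator is taken with an operator that plays the role of $\pi$, and the channel preserves the average state exactly. Both works prove incompressibility of quantum systems for a single copy without entanglement.
\item Lemma~\ref{lem:message} is the standard no-signalling bound on simulating a channel; see \cite{CLMW} and also \cite{NS}. Our use of it is a version of Shannon's lower bound in rate-distortion theory \cite{Shannon}.
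\item An inverse-square law between alphabet size and loss is also known for the mutual information lost in quantizing a binary-input channel \cite{KT}.
\end{itemize}
Our contribution is to observe that these elementary facts suffice for the theorem, and that they give the right dependence on the local error.

\subsection{Conclusion}

The ensemble of \cite{ALT} is incompressible because a protocol must convey the posterior probability of the label to precision $\sqrt\eps$. Appendix~\ref{app:protocol} shows that this explanation is tight. Under local error, the optimal rate for this ensemble is $\min\{\log d,\frac12\log\frac1\eps\}$ up to an additive constant, so the error scale $1/d^2$ in Theorem~\ref{thm:main} cannot be improved. This settles the trade-off between rate and local error asked for in \cite{ALT}, for this one ensemble and up to that constant. Our argument relies on the states being classical, and we make no claim about non-commuting ensembles.

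\section{Notation and basic facts}

Logarithms are in base $2$, and $[d]=\{1,\dots,d\}$. Boldface denotes a string of length $n$, as in $\bc=(c_1,\dots,c_n)$. The trace distance is $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Besides Jensen's inequality, we use the following textbook facts \cite[Chapters 9 and 12]{NC}.

\begin{fact}\label{fact:trace}
For states $\rho,\sigma$ and any operator $0\le F\le I$, we have $\Tr\,F(\sigma-\rho)\le\Delta(\sigma,\rho)$. Also, $\Delta$ does not increase under partial trace.
\end{fact}

\begin{fact}\label{fact:holevo}
The Holevo information $\mathrm{I}(X:C)_\rho$ of the state \eqref{eq:source} is at most $\log|X|$.
\end{fact}

\section{A lower bound for any two classical distributions}\label{sec:general}

In this section $X\in\{0,1\}$ and $\rho_{XC}=\sum_{x,c}p(x,c)\ketbra{x,c}$. Put
\[
w(c)=p(0,c)+p(1,c),\qquad \pi(c)=\frac{p(1,c)}{w(c)},
\]
where we assume $w(c)>0$ for every $c$. The task is the one in \cite[Definition 1]{ALT}.

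\begin{definition}[Entanglement-assisted blind compression]\label{def:task}
The Referee and Alice share $\rho_{XC}^{\otimes n}$, with $X_1\dots X_n$ on the Referee's side. Independently of this, Alice and Bob share an arbitrary state $\theta_{E_AE_B}$. Alice applies a channel to $C_1\dots C_nE_A$ and sends Bob a classical register $T$ with $|T|=2^{nR}$. Bob applies a channel from $TE_B$ to $C'_1\dots C'_n$, where each $C_i'$ is isomorphic to $C$. Let $\tau$ be the final state. The protocol has \emph{global error} at most $\eps$ if $\Delta(\tau_{X_1C_1'\dots X_nC_n'},\rho_{XC}^{\otimes n})\le\eps$, and \emph{local error} at most $\eps$ if
\begin{equation}\label{eq:local}
\Delta(\tau_{X_iC'_i},\rho_{XC})\le\eps\qquad\text{for all }i.
\end{equation}
\end{definition}

By Fact~\ref{fact:trace} the global condition implies the local one, so we fix a protocol satisfying \eqref{eq:local}. Let $P(\bc'|\bc)$ be the probability that measuring Bob's output in the standard basis gives $\bc'$ when Alice's input is $\ket{\bc}$. Define random variables $\bX,\bC,\bC'$ by
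\begin{equation}\label{eq:joint}
\Pr[\bx,\bc,\bc']=P(\bc'|\bc)\prod_{i=1}^n p(x_i,c_i).
\end{equation}
By linearity, the distribution of $(X_i,C_i')$ is the diagonal of $\tau_{X_iC_i'}$. Our first lemma expresses the correctness of the protocol, and the second expresses its cost.

\begin{lemma}\label{lem:posterior}
For every $i$, we have $\E\bigl(\pi(C_i)-\pi(C_i')\bigr)^2\le\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:joint}, $\E[X_i\mid\bC,\bC']=\pi(C_i)$. Hence $X_i-\pi(C_i)$ is orthogonal to $\pi(C_i)-\pi(C_i')$, and the Pythagorean identity gives
\[
\E\bigl(\pi(C_i)-\pi(C_i')\bigr)^2=\E\bigl(X_i-\pi(C_i')\bigr)^2-\E\bigl(X_i-\pi(C_i)\bigr)^2 .
\]
The right side equals $\Tr\,F(\tau_{X_iC_i'}-\rho_{XC})$ for $F=\sum_{x,c}(x-\pi(c))^2\ketbra{x,c}$. Since $0\le F\le I$, it is at most $\eps$ by Fact~\ref{fact:trace} and \eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lem:message}
There is a function $q$ with $\sum_{\bc'}q(\bc')=2^{nR}$ and $P(\bc'|\bc)\le q(\bc')$ for all $\bc,\bc'$.
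\end{lemma}

\begin{proof}
On input $\ket{\bc}$, write the state Bob holds before decoding as $\sum_t\ketbra{t}_T\otimes\sigma^{\bc,t}_{E_B}$, with $\sigma^{\bc,t}\ge0$. Alice does not act on $E_B$, so $\sum_t\sigma^{\bc,t}=\theta_{E_B}$, and thus $\sigma^{\bc,t}\le\theta_{E_B}$. Given $t$, decoding and then measuring is a POVM $\{\Lambda^t_{\bc'}\}_{\bc'}$ on $E_B$. Therefore
\[
P(\bc'|\bc)=\sum_t\Tr\bigl(\Lambda^t_{\bc'}\,\sigma^{\bc,t}\bigr)\le\sum_t\Tr\bigl(\Lambda^t_{\bc'}\,\theta_{E_B}\bigr)=:q(\bc').
\]
Each $t$ contributes $1$ to $\sum_{\bc'}q(\bc')$, so this sum is $|T|=2^{nR}$.
\end{proof}

Combining the lemmas gives a single-letter bound.

\begin{theorem}\label{thm:general}
For $k>0$, let $Z_k=\max_{c'}\sum_c w(c)\,e^{-k|\pi(c)-\pi(c')|}$. Every protocol with local error at most $\eps$ satisfies
\[
2^R\ge e^{-k\sqrt\eps}/Z_k .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:posterior} implies $\E|\pi(C_i)-\pi(C_i')|\le\sqrt\eps$ for each $i$. Hence
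\begin{align*}
e^{-nk\sqrt\eps}
&\overset{(a)}{\le}\E\,e^{-k\sum_i|\pi(C_i)-\pi(C_i')|}
=\sum_{\bc,\bc'}P(\bc'|\bc)\prod_{i=1}^n w(c_i)\,e^{-k|\pi(c_i)-\pi(c_i')|}\\
&\overset{(b)}{\le}\sum_{\bc'}q(\bc')\prod_{i=1}^n\Bigl(\sum_c w(c)\,e^{-k|\pi(c)-\pi(c_i')|}\Bigr)
\le2^{nR}Z_k^{\,n}.
\end{align*}
Here $(a)$ is Jensen's inequality and $(b)$ is Lemma~\ref{lem:message}. Now take $n$-th roots.
\end{proof}

\section{Near maximal separation for the staircase ensemble}\label{sec:ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rename the symbol $c$ as $d+1-c$, so that the staircase gives probability $c/\eta$ to $c\in[d]$. Then $p(0,c)=\frac1{2d}$ and $p(1,c)=\frac{c}{d(d+1)}$, so
\[
w(c)\le\frac3{2d},\qquad \pi(c)=\frac{2c}{d+1+2c}.
\]
Using $(3d+1)^2\le9d(d+1)$, we find
\[
|\pi(c)-\pi(c')|=\frac{2(d+1)\,|c-c'|}{(d+1+2c)(d+1+2c')}\ge\frac{2\,|c-c'|}{9d}.
\]
Choose $k=\min\{d,1/\sqrt\eps\}$. For $\lambda>0$ we have $\sum_{j\in\mathbb Z}e^{-\lambda|j|}=1+\frac2{e^\lambda-1}\le1+\frac2\lambda$. Taking $\lambda=\frac{2k}{9d}$ and using $k\le d$,
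\[
Z_k\le\frac3{2d}\Bigl(1+\frac{9d}k\Bigr)\le\frac{15}k .
\]
Since $k\sqrt\eps\le1$, Theorem~\ref{thm:general} gives $2^R\ge k/(15e)>k/64$, which proves \eqref{eq:main}. If $\eps\le4/d^2$, then $k\ge d/2$ and so $R\ge(\log d)-7$. Finally, $\mathrm{I}(X:C)_\rho\le1$ by Fact~\ref{fact:holevo}.
\end{proof}

\appendix

\section{A matching protocol under local error}\label{app:protocol}

This appendix is not needed for Theorem~\ref{thm:main}. The protocol groups similar symbols and resamples within a group, as in \cite[Appendix A]{ALT} and \cite{KL}. We add a random shift of the groups, which is the standard device of dithering.

\begin{theorem}\label{thm:protocol}
For the ensemble of Theorem~\ref{thm:main}, every $n\ge1$ and every $\eps\in(0,1)$, there is a protocol with local error at most $\eps$ and rate $R\le\min\{\log d,\frac12\log\frac1\eps\}+2$. Its only assistance is shared randomness.
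\end{theorem}

\begin{proof}
Sending every symbol achieves rate $\log d$, so it suffices to achieve $\frac12\log\frac1\eps+2$. Label the symbols as in Section~\ref{sec:ensemble}, and let $L=\lceil d\sqrt\eps\,\rceil$. For each copy, Alice and Bob share a uniformly random $S\in\{0,\dots,L-1\}$, which they can obtain by measuring an entangled state. On input $c$, Alice sends $\lfloor(c-1+S)/L\rfloor$. The symbols of $[d]$ that produce this message form an interval, and Bob outputs a uniformly random element of it.
\begin{itemize}
\item \textbf{Communication cost.} There are at most $d/L+2\le3/\sqrt\eps$ possible messages per copy, so $R\le\frac12\log\frac1\eps+2$.

\item \textbf{Error analysis.} For fixed $S$, the protocol averages the input distribution over each interval. The uniform distribution is therefore unchanged. For the staircase, the probability of the output $c$ is $\E_S[m_S(c)]/\eta$ instead of $c/\eta$, where $m_S(c)$ is the midpoint of the interval containing $c$.

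If $L\le c\le d-L+1$, this interval always has $L$ elements and the position of $c$ in it is uniform, so $\E_S[m_S(c)]=c$. For the at most $2(L-1)$ other symbols, $|m_S(c)-c|\le(L-1)/2$. The staircase thus changes in $\ell_1$ norm by at most
\[
\frac{(L-1)^2}{\eta}\le\frac{d^2\eps}{\eta}\le2\eps .
\]
It occurs with probability $\frac12$, so the local error is at most $\eps/2$.\qedhere
\end{itemize}
\end{proof}

\end{document}
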